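# How Much Reserve Fuel Without a Forecast: Dimension-Free Laws for the Cost of Bounded Disturbances in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear time-invariant system with unconstrained input must reach the origin at a fixed time, despite a disturbance confined to a ball or a box. Existing reserve metrics for this task assume that the disturbance is known in advance. This paper determines, up to absolute constants, the extra energy needed by the best causal controller, linear or not. That energy is comparable to an explicit term due to the initial state plus a *reserve*. The reserve lies between $1/17$ and $6$ times an integral of Gramian ratios, for every system and horizon.

More is proved for disturbances that enter through the actuators and have Euclidean norm at most one. If the system is asymptotically stable, foreknowledge lowers the reserve by a factor of at most $4$. With foreknowledge, the long-horizon reserve then lies between $8\tau/\pi^2$ and $\kappa\tau$, where $\tau$ is a peak group delay and $1.72<\kappa<1.80$. Both constants are optimal, and the upper bound also holds for causal control. If the system is not asymptotically stable, every causal controller needs at least $8/\pi^2$ of the energy of cancelling the disturbance outright. For these disturbances, the $\mathcal L_1$ fuel reserve obeys the same laws up to absolute constants.

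## I. Introduction

A vehicle that must arrive on time needs spare fuel for the disturbances it will meet. Padmanabhan, Bakker, Dinkar and Ornik [1] formulated this sizing problem for linear systems. They compute the least control energy for each disturbance, maximize over amplitude-bounded disturbances, and bound the result from above. They leave open the tightening of this bound and the form of the worst disturbance. Related metrics for actuator malfunctions appear in [2], [3].

In these works the control may depend on the whole future of the disturbance. A tank, however, must be sized for a controller that knows only the past. This raises two questions. How large is that causal reserve, and when is the quantity in [1] a reliable substitute for it?

The causal problem is a differential game. When both players are charged for energy, such games are solved by a difference of Gramians [4]. Under amplitude bounds, one has variational descriptions of the value, such as stochastic program synthesis [5], and dynamic programming solutions of discrete-time quadratic games [6]. Börner and Steinke [7] use a generalized eigenvalue of two Gramians as a resilience index for an energy-bounded attack followed by a recovery. To our knowledge, none of these gives an explicit estimate of the reserve whose accuracy is independent of the system.

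We prove three results, stated here for disturbances of unit amplitude and horizon $t_f$.

1. For every disturbance matrix, the causal reserve lies between $\frac1{17}$ and $6$ times $\int_0^{t_f}\gamma(s)^2ds$, where $\gamma(s)^2$ compares the disturbance and control Gramians over a time $s$ (Theorem 1). The theorem also covers a terminal tolerance. In the setting of [1], the causal reserve is infinite unless the input matrix has full row rank, and we find its exact order of growth as the tolerance shrinks.

2. For asymptotically stable systems with actuator disturbances in the Euclidean ball, both reserves are comparable to $\min\{t_f,\tau\}$, and they differ by a factor of at most $4$ (Theorem 2). We find the optimal long-horizon constants for the quantity in [1], and show that a sinusoid is a worst disturbance up to a factor of $7$.

3. For the same disturbances and an arbitrary state matrix, we determine the energy and fuel reserves up to absolute constants (Theorem 3). The advantage of foreknowledge is unbounded in $t_f$ exactly when the system has an unstable eigenvalue and none on the imaginary axis.

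Several tools are borrowed. Lemma 2 is the completion of squares of [4], with weights. The use of martingales in Lemma 3 comes from stochastic program synthesis [5], and taking signs of random linear forms is the rounding idea used in [8]. Lemma 4 adapts the weighted Plancherel method of Helffer and Sjöstrand [9] and Wei [10]. For one input, an infinite horizon and a known disturbance, an upper bound of order $\tau$ can also be deduced from Bernstein inequalities in model spaces [11] and Carlson's inequality.

Section II sets up the problem. Section III treats general disturbances, and Section IV treats actuator disturbances. Section V gives examples.

## II. Preliminaries

### A. Notation and Facts

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\mathcal L_2$ norm of a signal or the spectral norm of a matrix. For a matrix $C$, let $W_C(s)=\int_0^se^{Ar}CC^\top e^{A^\top r}dr$.

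If $Y=\sum_j\varepsilon_jy_j$, with fixed real vectors $y_j$ and independent uniform signs $\varepsilon_j$, then
$$\mathbb E|Y|\ge\big(\tfrac12\,\mathbb E|Y|^2\big)^{1/2}.\tag{1}$$
If $z$ is a complex vector and $\theta$ is uniform on $[0,2\pi]$, then
$$\mathbb E|\mathrm{Re}(e^{i\theta}z)|^2=\tfrac12|z|^2,\qquad \mathbb E|\mathrm{Re}(e^{i\theta}z)|\ge\tfrac2\pi|z|.\tag{2}$$
For scalars, (1) is Szarek's inequality [12] and (2) is a direct computation. The vector inequalities follow from Jensen's inequality in the form $\mathbb E|Y|\ge(\sum_l(\mathbb E|Y_l|)^2)^{1/2}$.

### B. Problem Formulation

Consider
$$\dot x=Ax+Bu+Dw,\qquad x(0)=x_0,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^p$, the pair $(A,B)$ is controllable and $D\ne0$. Inputs are square integrable and otherwise unconstrained.

Split $w=(w_1,\dots,w_q)$ and $D=[D_1\cdots D_q]$ into blocks. The set $\mathcal W$ consists of the measurable signals with $|w_i|\le\overline w$ for each $i$ at all times. One block gives a ball, and scalar blocks give a box. The setting of [1] is the box with $D=I$. We take $\overline w=1$, since the energy and fuel reserves defined below scale as $\overline w^2$ and $\overline w$.

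From now on, $u$ and $w$ are written as functions of the *time-to-go* $s=t_f-t$. The final state is
$$x_f=e^{At_f}x_0+\int_0^{t_f}e^{As}\big(Bu(s)+Dw(s)\big)ds.$$
A *strategy* is a map $w\mapsto u$. It is *causal* if, for every $s$, disturbances that agree almost everywhere on $(s,t_f]$ produce inputs that agree almost everywhere there. A causal strategy may be nonlinear and may use the current disturbance.

**Definition 1 (Disturbed and Causal Energies).** The *disturbed energy* $E_D^*(x_0)$ is the infimum of $\sup_{w\in\mathcal W}\|u\|^2$ over strategies that achieve $x_f=0$ for all $w\in\mathcal W$. The *causal energy* $E_C^*(x_0)$ is the same infimum over causal strategies. An empty infimum is $+\infty$.

The disturbed energy is the quantity studied in [1].

**Definition 2 (Reserves).** The *energy reserves* are $R_D=E_D^*(0)$ and $R_C=E_C^*(0)$. The *fuel reserves* $V_D$ and $V_C$ are defined likewise, with $\int_0^{t_f}|u|$ in place of $\|u\|^2$. For $0\le\delta<t_f$, the reserve $R_C^\delta$ is defined as $R_C$, with $x_f=0$ relaxed to
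$$x_f\in\mathcal K_\delta=\Big\{\int_0^\delta e^{As}Dw(s)\,ds:\ w\in\mathcal W\Big\}.$$

Thus $R_C^0=R_C$. For $\eta\in\mathbb R^n$ or $\mathbb C^n$, set
$$f_\eta(s)=B^\top e^{A^\top s}\eta,\qquad g_{i,\eta}(s)=D_i^\top e^{A^\top s}\eta.$$
Replacing $\eta$ by $e^{A^\top a}\eta$ translates these functions by $a$.

By least squares, the minimum energy of an input supported on a union of intervals $I$ and satisfying $\int_Ie^{As}Bu\,ds=-z$ is
$$\sup_{\eta\in\mathbb R^n\setminus\{0\}}\frac{(\eta^\top z)^2}{\int_I|f_\eta|^2}.\tag{3}$$
Without disturbances, the optimal input is $u_N=-f_{\eta_N}$, where $\eta_N=W_B(t_f)^{-1}e^{At_f}x_0$. Its energy is the *nominal energy* $E_N^*(x_0)$.

## III. Causal Energy for General Disturbances

We first separate the effect of the initial state.

**Lemma 1 (Initial State).** Let $\Lambda=\int_0^{t_f}\sum_i|g_{i,\eta_N}|$. For $\bullet\in\{D,C\}$,
$$\max\{2\Lambda,R_\bullet\}\le E_\bullet^*(x_0)-E_N^*(x_0)\le2\Lambda+R_\bullet.$$

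*Proof.* Write $u=u_N+v$. Then $u$ is feasible from $x_0$ exactly when $v$ is feasible from $0$. In that case $\int e^{As}Bv=-\int e^{As}Dw$, so
$$\|u\|^2=E_N^*+2\int_0^{t_f}\sum_ig_{i,\eta_N}^\top w_i+\|v\|^2.$$
The middle term has supremum $2\Lambda$. This gives the upper bound and the lower bound $2\Lambda$.

The strategy $\frac12(v(w)-v(-w))$ is feasible from $0$, and is causal if $v$ is. Its energy is at most $\frac12(\|v(w)\|^2+\|v(-w)\|^2)$. Since the middle term is odd in $w$, this is at most $\sup_w\|u\|^2-E_N^*$. ∎

The reserves therefore determine the extra energy from any initial state within a factor of two. The next two lemmas provide upper and lower bounds on them.

**Lemma 2 (Feedback From Weights).** Let $\lambda_1,\dots,\lambda_q$ be positive integrable functions on $(\delta,t_f]$ such that
$$\int_\delta^s\sum_i\frac{|g_{i,\eta}|^2}{\lambda_i}\le\int_0^s|f_\eta|^2\quad\text{for all }\eta\text{ and all }s\in(\delta,t_f].\tag{4}$$
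Then $R_C^\delta\le\int_\delta^{t_f}\sum_i\lambda_i$.

*Proof.* Fix $\rho\in(0,1)$ and define
$$Z(s)=W_B(s)-\rho\int_\delta^{\max\{s,\delta\}}\sum_i\frac{e^{Ar}D_iD_i^\top e^{A^\top r}}{\lambda_i(r)}\,dr.$$
By (4), $(1-\rho)W_B(s)\preceq Z(s)\preceq W_B(s)$. Let $z(s)=\int_s^{t_f}e^{Ar}(Bu+\mathbf 1_{r>\delta}Dw)\,dr$, and apply
$$u(s)=-B^\top e^{A^\top s}Z(s)^{-1}z(s).\tag{5}$$
For $s\ge\delta$, the vector $z(s)$ is $e^{As}$ times the current state, so (5) is a linear state feedback. For $s<\delta$ it runs in open loop.

Put $y_i=D_i^\top e^{A^\top s}Z^{-1}z$. Differentiation gives
$$\frac d{ds}\,z^\top Z^{-1}z=|u|^2+\mathbf 1_{s>\delta}\sum_i\Big(\frac{\rho|y_i|^2}{\lambda_i}-2y_i^\top w_i\Big)\ge|u|^2-\frac{\mathbf 1_{s>\delta}}\rho\sum_i\lambda_i.$$
Since $z(t_f)=0$,
$$z(s)^\top Z(s)^{-1}z(s)+\int_s^{t_f}|u|^2\le\frac1\rho\int_\delta^{t_f}\sum_i\lambda_i.$$
As $s\to0$ we have $Z(s)\to0$, and hence $z(s)\to0$. Thus $x_f=\int_0^\delta e^{As}Dw\in\mathcal K_\delta$. Let $\rho\to1$. ∎

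A *step martingale* is a process $\eta(s)$ equal to $\eta_j$ on $(r_{j+1},r_j]$, where $t_f=r_0>\dots>r_J=0$ and $(\eta_j)$ is an $\mathbb R^n$-valued martingale on a finite probability space.

**Lemma 3 (Random Disturbances).** Let $\eta(s)$ be a step martingale that does not vary with $s$ on $(0,\delta]$. Put $F(s)=f_{\eta(s)}(s)$ and $G_i(s)=g_{i,\eta(s)}(s)$. Suppose a causal strategy guarantees $x_f\in\mathcal K_\delta$ from $x_0=0$, with worst-case energy $R$ and worst-case fuel $V$. Then
$$\mathbb E\int_\delta^{t_f}\sum_i|G_i|\le\min\Big\{\Big(R\;\mathbb E\int_0^{t_f}|F|^2\Big)^{1/2},\ V\sup|F|\Big\}.$$
If $\eta(s)$ is a deterministic constant, causality is not needed.

*Proof.* Apply $w_i=G_i/|G_i|$, with $w_i=0$ where $G_i=0$. Let $\eta_*$ be the last value of the martingale. By causality, $u$ and $w$ on $(r_{j+1},r_j]$ are determined by $\eta_0,\dots,\eta_j$. Conditioning on these variables gives
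$$\mathbb E\,\eta_*^\top x_f=\mathbb E\int_0^{t_f}F^\top u+\mathbb E\int_0^{t_f}\sum_i|G_i|.$$
For a deterministic constant $\eta$, this identity needs no conditioning. Since $x_f\in\mathcal K_\delta$, we also have $\eta_*^\top x_f\le\int_0^\delta\sum_i|G_i|$. Hence $\mathbb E\int_\delta^{t_f}\sum_i|G_i|\le-\mathbb E\int_0^{t_f}F^\top u$, and Hölder's inequality finishes the proof. ∎

We now define the quantity at which these two bounds meet.

**Definition 3 (Gain Profile).** Let $N_i(s)=W_{D_i}(s)-W_{D_i}(s/2)$. For $s>0$, set
$$\gamma(s)^2=\inf\Big\{\sum_i\lambda_i:\ \lambda_i>0,\ \sum_i\frac{N_i(s)}{\lambda_i}\preceq W_B(s)\Big\}.\tag{6}$$

For a ball, this is a generalized eigenvalue:
$$\gamma(s)^2=\lambda_{\max}\big(W_B(s)^{-1}[W_D(s)-W_D(s/2)]\big).$$
In general,
$$\gamma(s)=\max\Big\{\sum_i\sqrt{\operatorname{tr}PN_i(s)}:\ P\succeq0,\ \operatorname{tr}PW_B(s)=1\Big\}.\tag{7}$$
Indeed, (6) equals $\inf_\mu\max_P\sum_i\operatorname{tr}(PN_i)/\mu_i$, where $\mu$ ranges over positive vectors with sum one. The objective is convex in $\mu$ and linear in $P$, and $P$ ranges over a compact convex set. By the minimax theorem [13] we may minimize over $\mu$ first, which gives (7). In particular, $\gamma$ is positive and continuous.

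**Theorem 1 (Causal Reserve).** For every system of Section II, every $t_f>0$ and every $0\le\delta\le t_f/4$,
$$\frac1{17}\int_{4\delta}^{t_f}\gamma(s)^2\,ds\ \le\ R_C^\delta\ \le\ 6\int_{\delta/2}^{t_f}\gamma(s)^2\,ds.$$
When the right side is finite, a feedback of the form (5) meets it.

*Proof.* Fix $s_0\in(t_f/2,t_f]$, and let $s_k=2^{-k}s_0$ and $\gamma_k=\gamma(s_k)$ for $k\ge0$. We show that
$$\frac1{24}\sum_{s_k\ge4\delta}s_k\gamma_k^2\le R_C^\delta\le4\sum_{s_k>\delta/2}s_k\gamma_k^2.\tag{8}$$
Averaging over $s_0$ with the probability density $1/(s_0\ln2)$ turns each sum into the corresponding integral divided by $\ln 2$. The theorem then follows from $24\ln2<17$ and $4/\ln2<6$. The slack in the last inequality absorbs the factor $1/\rho$ of Lemma 2 and the $\epsilon$ below.

*Upper bound.* Assume that the sum is finite. Choose $\lambda_{ik}$ feasible in (6) at $s_k$, with $\sum_i\lambda_{ik}\le\gamma_k^2+\epsilon$. By translation, for every $\eta$ and every real $b$,
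$$\int_{b-s_k/2}^b\sum_i\frac{|g_{i,\eta}|^2}{\lambda_{ik}}\le\int_{b-s_k}^b|f_\eta|^2.\tag{9}$$
Call $[b-s_k,b]$ the window of this inequality. Set $\lambda_i=4\lambda_{ik}$ on $(s_k,2s_k]$. To verify (4), let $s\in(s_j,2s_j]$.

For each $k>j$, cover $(s_k,2s_k]$ by using (9) with $b=3s_k/2$ and $b=2s_k$. Apart from endpoints, these windows cover points of $(0,s_{j+1})$ at most three times, points of $(s_{j+1},s_j)$ at most twice, and nothing else.

It remains to cover $(s_j,s]$, using (9) with $k=j$. If $s\le3s_j/2$, take $b=s$, which adds one window inside $[0,s]$. Otherwise take $b=3s_j/2$ and $b=s$, which adds two windows inside $[s_{j+1},s]$.

In both cases all windows lie in $[0,s]$ and overlap at most four times. Summing (9) proves (4). Apply Lemma 2 and let $\epsilon\to0$.

*Lower bound.* Take any finite nonempty set of indices $k$ with $s_k\ge4\delta$, and let $S$ be the sum of $s_k\gamma_k^2$ over it. Let $P_k=\sum_l\eta_{kl}\eta_{kl}^\top$ attain (7) at $s_k$. For an integer $J$, let $\mathcal G_k$ be the set of multiples of $s_k/J$ in $[s_k/4,s_k]$. With independent uniform signs $\varepsilon_{klr}$, define
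$$\eta(s)=\sum_{k,l}\ \sum_{r\in\mathcal G_k,\ r\ge s}\varepsilon_{klr}\,\gamma_k\sqrt{s_k/J}\;e^{A^\top(s_k-r)}\eta_{kl}.$$
This step martingale does not vary on $(0,\delta]$. Since $\sum_l\int_0^{s_k}|f_{\eta_{kl}}|^2=1$,
$$\mathbb E\int_0^{t_f}|F|^2=\sum_k\frac{\gamma_k^2s_k}J\sum_{r\in\mathcal G_k}\sum_l\int_{s_k-r}^{s_k}|f_{\eta_{kl}}|^2\le\Big(\frac34+\frac1J\Big)S.$$

Now let $s\in(s_k/4,s_k/2]$. The terms of index $k$ in $\mathbb E|G_i(s)|^2$ form a Riemann sum, and the other terms are nonnegative. Therefore
$$\liminf_{J\to\infty}\mathbb E|G_i(s)|^2\ge\gamma_k^2\sum_l\int_s^{s_k}|g_{i,\eta_{kl}}|^2\ge\gamma_k^2\operatorname{tr}P_kN_i(s_k).$$
By (1) and (7), $\liminf_J\sum_i\mathbb E|G_i(s)|\ge\gamma_k^2/\sqrt2$.

The intervals $(s_k/4,s_k/2]$ are disjoint and lie in $(\delta,t_f]$. Fatou's lemma and Lemma 3 give
$$\frac S{4\sqrt2}\le\Big(\frac34\,S\,R_C^\delta\Big)^{1/2}.$$
Thus $R_C^\delta\ge S/24$, which proves (8). ∎

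The reserve $R_D$ is always finite, by (3). The causal reserve need not be.

**Corollary 1 (Cost of Accuracy).** Fix the system and $t_f$. Let $\nu$ be the least integer such that $\operatorname{Im}D\subseteq\operatorname{Im}[B,AB,\dots,A^{\nu-1}B]$. Then $R_C<\infty$ if and only if $\nu=1$. If $\nu\ge2$, then $R_C^\delta=\Theta(\delta^{3-2\nu})$ as $\delta\to0$.

*Proof.* In this proof, $\asymp$ hides positive constants that depend on the system and $t_f$. Each component of $r\mapsto f_\eta(sr)$ or $r\mapsto g_{i,\eta}(sr)$ solves the scalar equation of order $n$ whose characteristic polynomial is that of $sA$. The squared $\mathcal L_2$ norms of a solution on $[0,1]$ and on $[1/2,1]$ are positive definite forms in its initial data. These forms are continuous in $s\in[0,t_f]$. By compactness,
$$\int_0^s|f_\eta|^2\asymp\sum_{j<n}s^{2j+1}|(A^jB)^\top\eta|^2,\qquad\int_{s/2}^s\sum_i|g_{i,\eta}|^2\asymp\sum_{j<n}s^{2j+1}|(A^jD)^\top\eta|^2.$$

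The columns of $A^jD$ are combinations of the columns of the matrices $A^lB$ with $l\le\min\{j+\nu-1,n-1\}$. So the second sum is at most a constant times $s^{2-2\nu}$ times the first. This order is attained by any $\eta$ with $D^\top\eta\neq0$ that annihilates $B,\dots,A^{\nu-2}B$, and such an $\eta$ exists by the minimality of $\nu$.

By (7), $\gamma(s)^2$ is within a factor $q$ of the largest ratio of the second integral to the first. Hence $\gamma(s)^2\asymp s^{2-2\nu}$, and Theorem 1 applies. ∎

*Remark 1.* In the setting of [1], $\nu$ is the controllability index, and $\mathcal K_\delta$ has support function $(1+O(\delta))\,\delta\,\|\eta\|_1$. If $B$ lacks full row rank, guaranteeing $\|x_f\|_\infty\le\epsilon$ therefore takes a causal reserve of order $\epsilon^{3-2\nu}$.

## IV. Cost of Actuator Disturbances

Throughout this section, $D=B$ and $q=1$, so that
$$\dot x=Ax+B(u+w),\qquad|w|\le1.$$
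The strategy $u=-w$ shows that all four reserves are at most $t_f$. By (3),
$$R_D=\sup_{\eta\in\mathbb R^n\setminus\{0\}}\frac{\big(\int_0^{t_f}|f_\eta|\big)^2}{\int_0^{t_f}|f_\eta|^2}.\tag{10}$$
For complex $\eta\ne0$, apply Lemma 3 to the constant $\mathrm{Re}(e^{i\theta}\eta)$ and average over $\theta$ using (2). This gives
$$R_D\ge\frac8{\pi^2}\,\frac{\big(\int_0^{t_f}|f_\eta|\big)^2}{\int_0^{t_f}|f_\eta|^2},\qquad V_D\ge\frac2\pi\,\frac{\int_0^{t_f}|f_\eta|}{\sup_{[0,t_f]}|f_\eta|}.\tag{11}$$
If $A$ is Hurwitz, the ratio in (10) converges uniformly on the unit sphere as $t_f\to\infty$. Thus $R_D$ has a limit $R_D^\infty$, given by (10) with $t_f=\infty$.

**Definition 4 (Peak Group Delay).** For Hurwitz $A$, let $W=W_B(\infty)$ and
$$X(z)=W^{-1/2}(zI-A)^{-1}B,\qquad\tau(A,B)=\max_{\omega\in\mathbb R}\|X(i\omega)\|^2.$$
If $A$ has an eigenvalue on the imaginary axis, let $\tau=\infty$. Otherwise split the system into its stable and antistable parts $(A_-,B_-)$ and $(A_+,B_+)$. Let $\tau$ be the larger of $\tau(A_-,B_-)$ and $\tau(-A_+,B_+)$, omitting an absent part.

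To explain the name, let $A$ be Hurwitz and $U(z)=I-B^\top W^{-1}(zI-A)^{-1}B$. The Lyapunov equation gives
$$I-U^*U=2(\mathrm{Re}\,z)X^*X,\qquad\det U=\frac{\det(zI+A)}{\det(zI-A)}.$$
So $U$ is all-pass, and on the imaginary axis $X^*X=-U^*U'$ is its group delay matrix [14]. For a single input, $\tau$ depends only on the eigenvalues $\mu_k$ of $A$:
$$\tau=\max_\omega\sum_k\frac{2|\mathrm{Re}\,\mu_k|}{|i\omega-\mu_k|^2}.\tag{12}$$

For Hurwitz $A$, the Fourier transform of $f_\eta\mathbf 1_{s>0}$ is $X(i\omega)^\top W^{1/2}\eta$. Hence
$$\Big|\int_0^\infty e^{-i\omega s}f_\eta(s)\,ds\Big|^2\le\tau\int_0^\infty|f_\eta|^2,\tag{13}$$
with equality for some $\omega$ and some complex $\eta\ne0$.

A change of time unit multiplies $t_f$, $\tau$ and all four reserves by the same factor. We may therefore assume $\tau=1$ when convenient.

**Lemma 4 (Weighted Decay).** Let $A$ be Hurwitz with $\tau=1$. Let $b$ be locally Lipschitz on $[0,\infty)$ with $b(0)=0$, and put
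$$\alpha(s)=1+b(s)^2-\int_0^sb'^2,\qquad m(s)=\int_s^\infty|f_\eta|^2.$$
Then, for all $\eta$ and $s\ge0$,
$$\int_0^s\alpha|f_\eta|^2\le\int_0^s|f_\eta|^2,\tag{14}$$
$$m(s)\le e^{4-4s}m(0).\tag{15}$$

*Proof.* Let $\xi(r)=b(\min\{r,s\})e^{A^\top r}\eta$ for $r\ge0$, and $\xi(r)=0$ for $r<0$. Then $\xi'=A^\top\xi+\mathbf 1_{(0,s)}b'e^{A^\top r}\eta$. Also $|W^{1/2}e^{A^\top r}\eta|^2=m(r)$. Since $\|X(i\omega)\|\le1$, Plancherel's theorem gives
$$\int_0^sb^2|f_\eta|^2+b(s)^2m(s)=\int_{\mathbb R}|B^\top\xi|^2\le\int_0^sb'^2m.$$
Integrate the right side by parts and add the identity $\int_0^s|f_\eta|^2+m(s)=m(0)$. This yields
$$\int_0^s\alpha|f_\eta|^2+\alpha(s)m(s)\le m(0).\tag{16}$$

If $\alpha(s)\ge1$, then (14) follows. Otherwise let $s'<s$ be the last point with $\alpha(s')\ge1$, which exists because $\alpha(0)=1$. Use (14) at $s'$, together with $\alpha<1$ on $(s',s]$.

For (15) we may assume $s\ge1$. Choose $b'(r)$ equal to $2$, $2e^{2r-1}$ and $2e^{2s-2}$ on $[0,\frac12]$, $[\frac12,s-\frac12]$ and $[s-\frac12,s]$ respectively. On these intervals $\alpha(r)$ equals $(1-2r)^2$, $0$ and $e^{4s-4}(2r-2s+1)^2$. Thus $\alpha\ge0$ and $\alpha(s)=e^{4s-4}$, so (16) gives (15). ∎

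By Lemma 2 and (14), any $b$ with $\alpha>0$ gives the bound $R_C\le\int_0^\infty1/\alpha$. The best choice comes from a planar system.

**Lemma 5 (The Constant $\kappa$).** The system
$$y'=1-\frac{y(1-y)}v,\qquad v'=4y-3\tag{17}$$
has a saddle at $(3/4,3/16)$. The branch of its stable manifold with $y<3/4$ stays in $v>0$ and meets $y=0$ at a height $\kappa\in(1.72,1.80)$.

Let $(y,v)$ be the solution starting at $(0,\kappa)$, and define
$$\alpha(s)=\exp\int_0^s\frac{2y-1}v,\qquad b=y\sqrt{\alpha/v},\qquad M=v/\alpha^2.$$
Then $\alpha$ and $b$ are related as in Lemma 4, $b'>0$, and
$$M'=-\alpha^{-2},\qquad M(0)=\int_0^\infty\frac1\alpha=\kappa,\qquad\int_s^\infty Mb'=M(s)\big(b'(s)-b(s)\big).\tag{18}$$

*Proof.* Put $d=3/4-y$. Linearization shows that the equilibrium is a saddle whose stable direction has slope $\mathrm dv/\mathrm dd=(1+\sqrt{13})/4\in(1.15,1.2)$. Near the saddle, the branch therefore lies between
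$$v_-=\tfrac3{16}+1.15d+1.2d^2\quad\text{and}\quad v_+=\tfrac3{16}+1.2d+1.25d^2.$$
Between these curves, $v>y(1-y)=\frac3{16}+\frac d2-d^2$. So $d$ increases in reversed time, and the orbit has slope $4dv/(v-y(1-y))$.

On each curve, the slope of the curve minus the slope of the orbit has the sign of
$$-0.0025-0.51d+0.48d^2\ \text{ for }v_-,\qquad0.09-0.35d+0.625d^2\ \text{ for }v_+.$$
On $[0,3/4]$ the first expression is negative and the second is positive. Hence the branch stays between the curves until $d=3/4$, where $v_-=1.725$ and $v_+<1.791$.

Differentiating with (17) gives
$$b'=\sqrt{\alpha/v},\qquad\alpha'=2bb'-b'^2,\qquad M'=-\alpha^{-2},$$
$$\Big(\frac{v+y-y^2}\alpha\Big)'=-\frac1\alpha,\qquad\big(M(b'-b)\big)'=-Mb'.$$
As $s\to\infty$, $(y,v)$ converges to the saddle and $\alpha'/\alpha\to8/3$. So both quantities differentiated in the last line tend to zero. Integration proves the claims. ∎

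**Theorem 2 (Stable Systems).** Let $D=B$ and $q=1$, and let $A$ be Hurwitz.

(a) For every $t_f>0$,
$$R_D\le R_C\le\min\{t_f,\kappa\tau\}\le4R_D.$$

(b) The long-horizon reserve satisfies
$$\frac8{\pi^2}\,\tau\le R_D^\infty\le\kappa\,\tau.$$
Over all such systems, with any numbers of states and inputs, both constants in (b) are optimal. In particular, $\kappa$ cannot be lowered in the bound on $R_C$.

*Proof.* Assume $\tau=1$ in the first two steps.

*Step 1: upper bounds.* Take $\alpha$ from Lemma 5. By (14), the weight $\lambda=1/\alpha$ satisfies (4) with $\delta=0$. So $R_D\le R_C\le\kappa$ for every horizon.

*Step 2: lower bounds.* Choose $\omega$ and $\eta$ with equality in (13) and $m(0)=1$. Put
$$\varphi(s)=e^{-i\omega s}f_\eta(s),\qquad\Phi(s)=\int_s^\infty\varphi,\qquad c=\Phi(0).$$
Then $|c|=1$, and (13) applied to translates gives $|\Phi(s)|^2\le m(s)$. Both $\varphi$ and $\Phi$ belong to $\mathcal H=\{e^{-i\omega s}f_\xi:\xi\in\mathbb C^n\}$.

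Let $\sigma$ be the squared norm of the projection of the constant function $c$ onto $\mathcal H$ in $\mathcal L_2[0,t_f]$. Since $|\int c^*\psi|\le\int|\psi|$ for $\psi\in\mathcal H$, (11) gives $R_D\ge8\sigma/\pi^2$.

By (15), $|\int_0^{t_f}c^*\varphi|\ge1-|\Phi(t_f)|\ge1-e^{2-2t_f}$. Hence
$$\sigma\ge(1-e^{2-2t_f})^2\quad\text{for }t_f\ge1.\tag{19}$$
Letting $t_f\to\infty$ proves the lower bound in (b).

The function $\Phi-c$ vanishes at $0$ and has derivative $-\varphi$. Wirtinger's inequality gives $\int_0^{t_f}|\Phi-c|^2\le4t_f^2/\pi^2$. This bounds the squared distance from $c$ to $\mathcal H$, so
$$\sigma\ge t_f-4t_f^2/\pi^2.\tag{20}$$
For $t_f\le1.7$, (20) gives $8\sigma/\pi^2\ge0.252\,t_f$. For $t_f\ge1.7$, (19) gives $8\sigma/\pi^2\ge0.46>\kappa/4$. This proves (a).

*Step 3: optimality of $8/\pi^2$.* Take one input and the eigenvalues $-1\pm i\Omega$. The real functions $f_\eta$ are the multiples of $e^{-s}\cos(\Omega s+\theta)$. As $\Omega\to\infty$, the ratio in (10) with $t_f=\infty$ tends to $16/\pi^2$, uniformly in $\theta$. By (12), $\tau\to2$.

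*Step 4: optimality of $\kappa$.* We discretize a transport line whose energy decays according to $M$. Fix $0<\epsilon<L$, and let $h=L/n$ and $M_j=M(jh)$. Define a weighted shift on $\mathbb R^n$ by $Se_j=\sqrt{M_{j+1}/M_j}\,e_{j+1}$ for $j<n$, and $Se_n=0$. Set
$$A^\top=(S-I)/h,\qquad B=(-A-A^\top)^{1/2}.$$
Since $M$ is strictly decreasing, $\|S\|<1$. Thus $B$ is invertible, $A$ is Hurwitz and $W=I$.

We first bound $\tau$. With $Y=(i\omega I-A)^{-1}$, we have
$$XX^*=Y+Y^*,\qquad Y^\top=h\sum_{k\ge0}(1+i\omega h)^{-k-1}S^k.$$
So the $(j,l)$ entry of $XX^*$ has modulus at most $h\mathbf 1_{j=l}+hK(jh,lh)$, where
$$K(s,r)=\sqrt{M(\max\{s,r\})/M(\min\{s,r\})}.$$
By (18), the positive function $\psi=\sqrt M\,b'$ satisfies
$$\int_0^\infty K(s,r)\psi(r)\,dr=\sqrt{M(s)}\,b(s)+\frac1{\sqrt{M(s)}}\int_s^\infty Mb'=\psi(s).$$
Uniform convergence of Riemann sums on $[0,L]$ gives $h\sum_lK(jh,lh)\psi(lh)\le(1+o(1))\psi(jh)$, uniformly in $j$. By the Schur test, $\tau\le1+o(1)$ as $n\to\infty$.

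We next bound $R_D^\infty$. Take a smooth $\chi$ with compact support in $(0,\epsilon)$ and $\int\chi^2=1$. Let $\eta$ have entries $\sqrt{hM_j}\,\chi(jh)$. Then
$$\int_0^\infty|f_\eta|^2=|\eta|^2\longrightarrow\int M\chi^2\le\kappa.$$
Expanding the exponential shows that $e^{A^\top s}\eta$ has entries $\sqrt{hM_j}\,\chi_s(jh)$. Here $\chi_s(r)=\mathbb E\chi(r-h\Pi)$, and $\Pi$ is Poisson with mean $s/h$. Hence
$$|f_\eta(s)|^2=-\frac d{ds}|e^{A^\top s}\eta|^2=2h\sum_jM_j\,\chi_s(jh)\,\frac{\chi_s(jh)-\chi_s(jh-h)}h.$$
As $n\to\infty$, $h\Pi\to s$ in probability. So $\chi_s$ and its difference quotient converge uniformly to $\chi(\cdot-s)$ and $\chi'(\cdot-s)$. For $s\le L-\epsilon$, integration by parts and (18) give
$$|f_\eta(s)|^2\longrightarrow\int\alpha(r)^{-2}\chi(r-s)^2\,dr\ge\min_{[s,s+\epsilon]}\alpha^{-2}.$$
By (10) and Fatou's lemma,
$$\liminf_{n\to\infty}\frac{R_D^\infty}\tau\ge\frac1\kappa\Big(\int_0^{L-\epsilon}\min_{[s,s+\epsilon]}\alpha^{-1}\,ds\Big)^2.$$
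By (18), the right side tends to $\kappa$ as $\epsilon\to0$ and then $L\to\infty$. ∎

*Remark 2.* Under the hypotheses of Theorem 2, Lemma 1 gives
$$E_C^*(x_0)-E_N^*(x_0)\le5\big(E_D^*(x_0)-E_N^*(x_0)\big)$$
for every initial state and horizon. For these systems, five times the additive metric of [1], formed with the present disturbance set, bounds its causal counterpart.

*Remark 3.* From $x_0=0$, the least energy for a known $w$ is the squared norm of its projection onto $\{f_\eta\}$. One of the sinusoids $\mathrm{Re}(e^{i\omega s}c)$ and $\mathrm{Im}(e^{i\omega s}c)$ from Step 2 therefore costs at least $\sigma/2\ge\pi^2R_C/64>R_C/7$, even when it is announced in advance.

We finally remove the stability assumption and include fuel.

**Theorem 3 (Energy and Fuel for Any State Matrix).** Let $D=B$ and $q=1$, and put $\ell=\min\{t_f,\tau\}$.

(a) For every $A$, both $R_D$ and $V_D$ lie in $[\ell/5,\,5\ell]$.

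(b) If $A$ is Hurwitz, both $R_C$ and $V_C$ lie in $[\ell/5,\,3\ell]$.

(c) If $A$ is not Hurwitz, then
$$\frac8{\pi^2}\,t_f\le R_C\le t_f,\qquad\frac2\pi\,t_f\le V_C\le t_f.$$

*Proof.* *Lower bounds in (a) and (b).* If $A^\top$ has an eigenvector $\eta$ with eigenvalue on the imaginary axis, then $|f_\eta|$ is constant. It is nonzero by controllability, so (11) gives the claim.

Let $A$ be Hurwitz with $\tau=1$. Step 2 above gives $R_D\ge\ell/4$. The function $\Phi$ used there satisfies $1-\sqrt s\le|\Phi(s)|\le1$. By (11),
$$V_D\ge\frac2\pi\int_0^\ell(1-\sqrt s)\,ds\ge\frac{2\ell}{3\pi}>\frac\ell5.$$
The causal reserves are at least as large.

Both bounds came from substituting a single function into (11). In the remaining case, take $\eta$ in the part of the system that determines $\tau$. If that part is antistable, first reflect $s\mapsto t_f-s$.

*Upper bounds in (a).* We may assume $t_f>5\tau$. Split $f_\eta=f_-+f_+$ into its stable and antistable parts. Let $a_-$ and $a_+$ be their $\mathcal L_2$ norms on $(0,\infty)$ and $(-\infty,t_f)$ respectively. Theorem 2(b) gives
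$$\int_0^{t_f}|f_\eta|\le\sqrt{\kappa\tau}\,(a_-+a_+).$$

Let $I_-=[0,2.5\tau]$, $I_+=[t_f-2.5\tau,t_f]$, $I=I_-\cup I_+$ and $\epsilon=e^{-3}$. By (15),
$$\|f_\eta\|_{\mathcal L_2(I_\pm)}\ge\sqrt{1-\epsilon^2}\,a_\pm-\epsilon\,a_\mp.$$
Adding these inequalities and squaring gives $2\int_I|f_\eta|^2\ge(1-2\epsilon)(a_-+a_+)^2$. Since $1-2\epsilon>0.9$ and $\kappa<1.8$,
$$\Big(\int_0^{t_f}|f_\eta|\Big)^2\le4\tau\int_I|f_\eta|^2.$$
By (3), every disturbance can be compensated by an input supported on $I$ with energy at most $4\tau$. Its fuel is at most $\sqrt{5\tau\cdot4\tau}<5\tau$.

*Upper bounds in (b).* Theorem 2 covers the energy. For fuel, we may assume $t_f>2\tau$. Use $u=0$ while $s>2\tau$. At $s=2\tau$, the vector $z=\int_{2\tau}^{t_f}e^{As}Bw\,ds$ is known. From then on, apply
$$u(s)=-w(s)-B^\top e^{A^\top s}W_B(2\tau)^{-1}z,$$
which gives $x_f=0$.

Theorem 2(b), applied to a translate, gives $(\eta^\top z)^2\le\kappa\tau\,m(2\tau)$. By (3) and (15), the second term of $u$ has energy at most $\kappa\tau e^{-4}/(1-e^{-4})<\tau/2$. The total fuel is therefore at most $2\tau+\sqrt{2\tau\cdot\tau/2}=3\tau$.

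*Part (c).* Take $A^\top\xi=\mu\xi$ with $a=\mathrm{Re}\,\mu\ge0$ and $|B^\top\xi|=1$. Let $h=t_f/J$. With independent uniform signs, define the complex martingale
$$\zeta_0=e^{-at_f},\qquad\zeta_{j+1}=\zeta_j\big(1+i\varepsilon_{j+1}\sqrt{e^{2ah}-1}\big).$$
Its modulus is deterministic, namely $|\zeta_j|=e^{-a(t_f-jh)}$.

For fixed $\theta$, let $\eta(s)=\mathrm{Re}(e^{i\theta}\zeta_j\xi)$ on $(t_f-(j+1)h,\,t_f-jh]$. Then $F(s)=\mathrm{Re}(e^{i\theta}\zeta_je^{\mu s}B^\top\xi)$, where the complex vector has norm in $[e^{-ah},1]$. Apply Lemma 3 and average over $\theta$ using (2):
$$\frac2\pi e^{-ah}t_f\le\min\Big\{\sqrt{R_Ct_f/2},\ V_C\Big\}.$$
Let $J\to\infty$. ∎

Consequently, $R_C/R_D$ and $V_C/V_D$ are bounded by absolute constants if $A$ is Hurwitz or has an eigenvalue on the imaginary axis. In every other case, both ratios are within absolute constants of $\max\{1,t_f/\tau\}$.

## V. Examples

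*Diffusion.* Let $A=\mathrm{diag}(-\pi^2k^2)_{k\le n}$, with any single input that makes the pair controllable, and let $D=B$. By (12), $\tau=\sum_{k\le n}2/(\pi^2k^2)<1/3$. Theorem 2 gives $R_C<0.6$ for every $n$ and every horizon, however badly conditioned the Gramian is.

*An unstable plant.* For $\dot x=x+u+w$, formula (10) gives $R_D=2\tanh(t_f/2)<2$. Theorem 3 gives $R_C>0.81\,t_f$. At $t_f=100$, a reserve sized with foreknowledge is too small by a factor of more than $40$.

*A vehicle in an unknown current.* Let $\dot x_1=x_2+w$ and $\dot x_2=u$. Here $f_\eta(s)=\eta_1s+\eta_2$ and $g_\eta=\eta_1$. By (3), $R_D=12/t_f$, which vanishes on long horizons. On the other hand, $\gamma(s)^2=6/s^2$ and $\mathcal K_\delta=[-\delta,\delta]\times\{0\}$. For a position tolerance $0<\delta\le t_f/4$, Theorem 1 gives
$$\frac3{34}\Big(\frac1\delta-\frac4{t_f}\Big)\le R_C^\delta\le\frac{72}\delta.$$
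The causal reserve is set by the required accuracy, and a longer horizon does not remove it.

## VI. Concluding Remarks

For a controllable linear system with disturbances in a ball or a box, the causal energy reserve is the area under the squared gain profile, up to absolute constants. For actuator disturbances in a ball, the horizon, the peak group delay and the stability of $A$ determine both the energy and the fuel reserve to the same kind of accuracy. They also determine when a reserve computed with foreknowledge can be trusted.

The constants in Theorems 1 and 3 and the factor $4$ in Theorem 2 are not claimed to be optimal. The optimality of $\kappa$ uses systems with many inputs, and the best single-input constant may be smaller. Fuel reserves for general disturbance matrices and reserves under input saturation are not determined here.
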